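# An Integral Test for Stationarity of Functional Coefficient Autoregressions with a Pair of Complex Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functional coefficient autoregressions of any order, with light-tailed autoregressive errors, whose coefficients approach constants exponentially fast. The limiting linear model has one simple pair of complex unit roots and is otherwise stable. We show that the nonlinearity can make this process stationary, and we determine exactly when. The assumptions include a level-set condition satisfied by exponential autoregressions, a Diophantine condition satisfied by almost every frequency, and that an explicit function $M$ of the coefficients is not identically one. The process is then recurrent if and only if $\int\log M\le0$, and it has a stationary solution if and only if $\int(M-1)<0$. In the stationary case, if $\int(M^\kappa-1)=0$ for some $\kappa>1$, the tail index and the polynomial mixing exponent both equal $\kappa-1$. For $3<\kappa<4$ the process has finite variance and long memory.

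**Keywords:** Functional coefficients, unit roots, stationarity, polynomial mixing, long memory.

## 1 Introduction

This work concerns the functional coefficient autoregressive (FAR) model with autoregressive errors,

$$Y_t=\sum_{j=1}^d f_j(Y_{t-\ell})Y_{t-j}+\epsilon_t,\qquad \theta(L)\epsilon_t=\varepsilon_t, \tag{1}$$

where $1\le\ell\le d$, $L$ is the backshift and $\theta(z)=1-\theta_1z-\dots-\theta_pz^p$, $p\ge0$. Montoril, Morettin and Chiann (n.d.) simulate this model and fit it by wavelets. Their theory, like that of Cai et al. (2000) and Huang and Shen (2004), assumes stationarity, a polynomial mixing rate and enough moments. We ask which coefficient functions have these properties.

Most known criteria establish geometric ergodicity from some form of contraction. They use a majorizing linear model (Chen and Tsay, 1993), the noise-free dynamics (Chan and Tong, 1985; Duffy et al., 2026), a joint spectral radius (Liebscher, 2005; Kheifets and Saikkonen, 2020), or the growth rate of the process when it is large (Cline and Pu, 1999, 2004). With a unit root at infinity, Chan et al. (1985) classify first-order threshold models. Meitz and Saikkonen (2022) obtain subgeometric rates for higher-order models with a root at one and an inward drift throughout the tails.

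We consider coefficients $f_j=a_j+g_j$ with $g_j$ decaying exponentially, as in the EXPAR model of Haggan and Ozaki (1981), and we let the limiting polynomial have unit roots $e^{\pm i\omega}$. Outside a central band the process is then essentially an undamped random oscillator, with no contraction and no inward drift. It can nevertheless be stationary. An oscillation of amplitude $R$ lands in an interval $du$ near the origin at rate $du/(\pi R)$, and each landing multiplies the amplitude by a factor $M(u)$.

Under the assumptions of Section 2, we turn this picture into necessary and sufficient conditions for recurrence, for stationarity and for each moment, including the cases of equality. We also find the mixing exponent. We know of no earlier stationarity criterion for this regime.

The equation for $\kappa$ is of the type found by Kesten (1973) and Goldie (1991) for random recursions. Here the tail index is $\kappa-1$, because the process stays at amplitude $R$ for a time of order $R$. Long memory in nonlinear Markov diffusions was exhibited by Chen et al. (2010). Our final drift arguments follow Lamperti (1960), Meyn and Tweedie (1994) and Aspandiiarov et al. (1996). The main new work is to find the law of the rare landings and to exclude long cascades of them.

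## 2 Stationarity

Write $\boldsymbol g=(g_1,\dots,g_d)^\top$, $a(z)=1-\sum_ja_jz^j$ and $1/a(z)=\sum_{j\ge0}\psi_jz^j$, with $\psi_j=0$ for $j<0$. With $\omega$ and $b$ as in (A3) below, put

$$h(u)=\sum_{j=1}^dg_j(u)\sin\{(\ell-j)\omega\},\qquad M(u)=\left|1+\frac{e^{-i(\ell-1)\omega}}{b(e^{-i\omega})\sin\omega}\,h(u)\right|,$$

$$\Psi(s)=\int_{\mathbb R}\{M(u)^s-1\}\,du,\qquad \Lambda=\int_{\mathbb R}\log M(u)\,du.$$

For $d=2$ and $\ell=1$ we simply have $M=|f_2|$.

**Assumptions.**

(A0) The $\varepsilon_t$ are iid with mean zero and a positive continuous density bounded by $Ce^{-c|u|}$, and $\theta(z)\ne0$ for $|z|\le1$.

(A1) $\boldsymbol g$ is Lipschitz and $|\boldsymbol g(u)|\le Ce^{-c|u|}$.

(A2) There are $c_0,\eta_0\in(0,1)$ such that $\operatorname{Leb}\{u:|\boldsymbol v^\top\boldsymbol g(u)-1|\le\eta\}\le\eta^{c_0}$ for all $\boldsymbol v\in\mathbb R^d$ and $0<\eta\le\eta_0$.

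(A3) $a(z)=(1-2z\cos\omega+z^2)b(z)$, where $0<\omega<\pi$ and $b(z)\neq0$ for $|z|\le1$.

(A4) For some $\nu<2$ and all large $j$, $|\sin j\omega|\ge j^{-\nu}$ and $|\psi_j|\ge j^{-\nu}$.

(A5) $M$ is not identically one.

For each fixed $b$, (A4) holds for almost every $\omega$. Indeed, partial fractions give, for some $\rho<1$,

$$\psi_j=\operatorname{Re}(\zeta e^{ij\omega})+O(\rho^j),\qquad \zeta=\frac{e^{i\omega}}{i\,b(e^{-i\omega})\sin\omega}. \tag{2}$$

On a compact subinterval of $(0,\pi)$, the phase $j\omega+\arg\zeta$ has derivative of order $j$. So each inequality with $\nu=3/2$ fails on a set of measure $O(j^{-3/2})$, and the Borel–Cantelli lemma applies.

The state $S_t=(Y_t,\dots,Y_{t-d+1},\epsilon_t,\dots,\epsilon_{t-p+1})^\top$ is a Markov chain. By a *stationary solution* we mean this chain started from an invariant probability.

**Theorem 1** *Assume (A0)–(A5).*

*(i) If $\Lambda>0$, the chain is transient.*

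*(ii) If $\Lambda\le0\le\Psi(1)$, it is null Harris recurrent.*

*(iii) If $\Psi(1)<0$, it is positive Harris recurrent.*

*In particular, a stationary solution exists if and only if $\int\{M(u)-1\}\,du<0$, and it is then unique in law.*

In case (iii), let $\kappa=\sup\{s:\Psi(s)<0\}\in(1,\infty]$. It is finite exactly when $\sup M>1$, and then $\Psi(\kappa)=0$. Let $\alpha(t)\le\beta(t)$ be the strong mixing and absolute regularity coefficients of the stationary process $\{Y_t\}$.

**Theorem 2** *Assume (A0)–(A5) and $\Psi(1)<0$. For every $s\in(1,\kappa)$, we have $P(|Y_0|>y)=O(y^{1-s})$ and $\beta(t)=O(t^{1-s})$. If $\kappa<\infty$, then for large $y$ and $t$,*

$$cy^{1-\kappa}\le P(|Y_0|>y)\le Cy^{1-\kappa},\qquad \alpha(t)\ge ct^{1-\kappa},$$

$$\mathbb E\Big|\sum_{j=1}^tY_je^{-ij\omega}\Big|^2\ge ct^{5-\kappa}.$$

*In particular, for $3<\kappa<4$ the variance is finite and the autocovariances are not absolutely summable.*

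None of these criteria or exponents depends on the innovation law or on $\theta$.

Under (A0)–(A5), the theorems also decide the mixing and moment assumptions of Montoril et al. For resolution levels $2^J\asymp n^r$, their condition (O4) asks for stationarity and a mixing exponent above $(2+r)/(1-r)$. It holds if and only if $\Psi\{3/(1-r)\}<0$. A stationary moment of order $k>0$, as in their (O5), is finite if and only if $\Psi(k+1)<0$.

A single real unit root cannot be stabilized in this way.

**Proposition 1** *Assume (A0) and (A1). If $a(z)=(1\mp z)b(z)$ with $b(z)\ne0$ for $|z|\le1$, there is no stationary solution.*

### 2.1 Application to the EXPAR model

Let $g_j(u)=P_j(u)e^{-q(u-u_0)^2}$, with $q>0$ and polynomials $P_j$. Then (A1) is clear.

To check (A2), take $u_0=0$ and let $k$ be an even integer exceeding all the degrees. Put $E(u)=e^{qu^2}$ and $P=\sum_jv_jP_j$. The set $\{|P/E-1|\le\eta\}$ consists of at most $k+1$ intervals, because $P/E$ has at most $k+1$ monotone pieces. Suppose that one of them contains $[u,u+l]$, with $l\le1/(1+|u|)$. On this interval $E\asymp E(u)$ and $E^{(k)}\ge c(1+|u|)^kE(u)$. The $k$th difference with step $l/k$ annihilates $P$, and $|P-E|\le\eta E$, so $\{l(1+|u|)\}^k\le C\eta$. For small $\eta$, every interval therefore has length at most $C\eta^{1/k}$, uniformly in $\boldsymbol v$. This gives (A2).

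Now consider, for $\lambda\neq0$ and $\omega$ satisfying (A4),

$$Y_t=\big(2\cos\omega+\lambda_1e^{-qY_{t-1}^2}\big)Y_{t-1}-\big(1-\lambda e^{-qY_{t-1}^2}\big)Y_{t-2}+\epsilon_t .$$

Here $M(u)=|1-\lambda e^{-qu^2}|$. The integral $\Psi(1)$ is convex in $\lambda$, and for $\lambda>1$,

$$\sqrt q\,\Psi(1)=\lambda\sqrt\pi\,\big\{2\operatorname{erf}(\sqrt{\log\lambda})-1\big\}-4\sqrt{\log\lambda}.$$

Its positive zero is $\lambda^*\approx3.26$. Table 1 follows.

Table 1: *Behaviour of the model under (A0) and (A4), for all $\lambda_1$ and $q>0$.*

| Parameter | Behaviour |
|---|---|
| $\lambda<0$ | transient |
| $0<\lambda\le2$ | stationary, all moments finite |
| $2<\lambda<\lambda^*$ | stationary, power-law tails, polynomial mixing |
| $\lambda\ge\lambda^*$ | no stationary solution |

Evaluating $\Psi(2)$ shows that the stationary mean exists exactly when $0<\lambda<2\sqrt2$. Also $\Psi(4)$ changes sign at $\lambda\approx2.507$, so there is long memory on an interval of values just above this point, even with iid Gaussian errors.

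## 3 Proofs

### 3.1 Preliminaries

Positive constants $C,c$ may depend on the model and on a fixed exponent $s$, but not on the initial state. We write $\mathcal F_t$ for the history up to time $t$.

Let $m=d+p$. Given $S_0=x$, the vector $(Y_1,\dots,Y_m)$ has a positive density, jointly continuous in $x$ and its argument. Moreover, $S_t$ is a fixed function of $Y_{t-m+1},\dots,Y_t$, with norm at most $C\max_{0\le j<m}|Y_{t-j}|$. Hence the laws of $S_t$, for all $t\ge m$ and all $x$, are equivalent and charge every ball about the origin. The chain is irreducible and aperiodic, bounded sets are small, and recurrence implies Harris recurrence.

We use the following facts (Meyn and Tweedie, 1993, Chapters 8–10). Let $\mathcal C$ be a ball about the origin and $\tau_{\mathcal C}=\min\{t\ge1:S_t\in\mathcal C\}$. The chain is recurrent if $\tau_{\mathcal C}<\infty$ almost surely from every state, and is otherwise transient. It is positive if also $\sup_{x\in\mathcal C}\mathbb E_x\tau_{\mathcal C}<\infty$. An invariant probability $\mu$ satisfies Kac's formula: for every set $F$ of paths,

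$$P_\mu(F)=\int_{\mathcal C}\mu(dx)\,\mathbb E_x\sum_{0\le t<\tau_{\mathcal C}}1\{(S_t,S_{t+1},\dots)\in F\}. \tag{3}$$

Put $X_t=(Y_t,\dots,Y_{t-d+1})^\top$ and write (1) as

$$S_t=AS_{t-1}+k_t\boldsymbol e+\varepsilon_t\boldsymbol e',\qquad k_t=\boldsymbol g(Y_{t-\ell})^\top X_{t-1}.$$

Here $\boldsymbol e$ is the first unit vector, and $\boldsymbol e'$ has ones in the positions of $Y_t$ and $\epsilon_t$ and zeros elsewhere. We call $k_t$ a *kick*. Note that $\boldsymbol e^\top A^j\boldsymbol e=\psi_j$.

The matrix $A$ has simple eigenvalues $e^{\pm i\omega}$, and its other eigenvalues lie inside the unit circle. Let $\boldsymbol z=(1,e^{-i\omega},\dots,e^{-i(d-1)\omega},0,\dots,0)^\top$. Decompose

$$x=x^*+x^\circ,\qquad x^*=\operatorname{Re}\{w(x)\boldsymbol z\},$$

with $w(x)\in\mathbb C$ and $x^\circ$ in the stable subspace. Then $w(Ax)=e^{i\omega}w(x)$, and $w(\boldsymbol e)=\zeta$ by (2). Choose a norm $\|x\|=|w(x)|+\|x^\circ\|$ such that $|\boldsymbol e^\top x|\le\|x\|$ and $\|Ax^\circ\|\le\rho\|x^\circ\|$ for some $\rho<1$. Thus $\|A\|\le1$. Fix $B_0\ge1$ such that $\|AS_{t-1}+k_t\boldsymbol e\|\le B_0\|S_{t-1}\|$ always.

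Taking real parts in the definition of $M$ gives $M\ge|1-\boldsymbol v^\top\boldsymbol g|$ for some $\boldsymbol v$. So $\operatorname{Leb}\{M\le\eta\}\le\eta^{c_0}$ for small $\eta$. Together with (A1), this shows that $\log M$ and $M^s-1$, for $s>-c_0/2$, belong to $L_1\cap L_2$. By (A5), $\Psi$ is strictly convex on this range, with $\Psi(0)=0$ and $\Psi'(0)=\Lambda$.

### 3.2 The linear process

Let $\tilde S_t$ be the process with the same initial state and innovations but no kicks. Put $Z_t=\boldsymbol e^\top\tilde S_t$, and let $p_t$ be its density.

**Lemma 1** *There is $\delta_0\in(0,1/4]$ with the following property. If $r=|w(x)|$ is large, $\log^2\|x\|\le n_1<n_2\le r$ and $|u|\le\sqrt r$, then*

$$\Big|\sum_{n_1<t\le n_2}p_t(u)-\frac{n_2-n_1}{\pi r}\Big|\le Cn_1^{-\delta_0}.$$

*Proof.* By (A4), the first $N$ multiples of $\omega/2\pi$ modulo one have discrepancy $O(N^{-1/\nu+\eta})$ for every $\eta>0$. Combine this with Koksma's inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorems 3.2 and 5.1). As $\nu<2$, there is $\delta_0\in(0,1/4]$ such that

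$$\Big|\sum_{t\in I}\{F(t\omega+\varphi)-\bar F\}\Big|\le C|I|^{1/2-\delta_0}\operatorname{TV}(F) \tag{4}$$

for all integer intervals $I$, all $\varphi$ and all $2\pi$-periodic $F$. Here $\bar F$ and $\operatorname{TV}(F)$ are the mean and the total variation over a period.

Take $\varphi=\arg w(x)$. For $t>n_1$,

$$Z_t=r\cos(t\omega+\varphi)+O(\rho^{t/2})+N_t,\qquad N_t=\sum_{0\le j<t}\tilde\psi_j\varepsilon_{t-j},$$

where the $O$ term is deterministic and the $\tilde\psi_j$ are the coefficients of $1/(a\theta)$. They have an expansion like (2), with a nonzero leading term. Thus $v_t=\operatorname{Var}N_t\asymp t$ and $0\le v_{t+1}-v_t\le C$. Also, a fixed proportion of the indices $j<t$ have $|\tilde\psi_j|\ge c$.

Let $q_t$ be the density of $N_t$ and $\phi_v$ the $N(0,v)$ density. On a fixed small neighbourhood of zero, the Fourier transforms of $q_t$ and $\phi_{v_t}$ differ by at most $Ct|\xi|^3e^{-ct\xi^2}$. Outside it, their absolute integrals are exponentially small in $t$. This is because the characteristic function of $\varepsilon_1$ is square integrable and, away from zero, has modulus bounded away from one. Hence $|q_t-\phi_{v_t}|\le C/t$.

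Conditioning on $N_t-\varepsilon_t$ and using (A0) also gives $q_t(y)\le Ce^{-c|y|/\sqrt t}$, since $\mathbb E\exp(c|N_t-\varepsilon_t|/\sqrt t)\le C$. Interpolating between the two bounds,

$$|q_t(y)-\phi_{v_t}(y)|\le Ct^{-3/4}e^{-c|y|/\sqrt t}.$$

By (4), these errors contribute at most $CN^{-3/4}(N^{1/2}+N^{3/2}/r)\le CN^{-1/4}$ over a block $N<t\le2N$ with $N\le r$. Summing over dyadic blocks gives $O(n_1^{-1/4})$. We may therefore replace $p_t(u)$ by $F_t(t\omega+\varphi)$, where $F_t(\vartheta)=\phi_{v_t}(u-r\cos\vartheta)$.

Write $F_t=\sum_{j\ge t}G_j$, with $G_j=F_j-F_{j+1}$. Since $\partial_v\phi_v=\phi_v''/2$, we have $\operatorname{TV}(G_j)\le Cj^{-3/2}$. Interchanging the sums and applying (4),

$$\Big|\sum_{n_1<t\le n_2}\{F_t(t\omega+\varphi)-\bar F_t\}\Big|\le C\sum_{j>n_1}j^{-1-\delta_0}\le Cn_1^{-\delta_0}.$$

Finally, for $t\le r$,

$$\bar F_t=\int_{-r}^r\frac{\phi_{v_t}(u-y)}{\pi\sqrt{r^2-y^2}}\,dy=\frac1{\pi r}+O(r^{-2}).\qquad\square$$

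We now fix the constants. Choose $j_0\ge1$ such that $|\psi_j|\ge j^{-2}$ for $j\ge j_0$, and put $D=j_0+\ell$ and $B=2B_0^{D+\ell}$. Choose $0<\delta\le c_0/(100D)$ with $(2B)^\delta\le3/2$, and put $\gamma=\delta\min(c_0,\delta_0/2)$. For a large number $R$, set

$$H=\log^2R,\qquad n=\lfloor R^\delta\rfloor,\qquad T=\lfloor R^{1-\gamma}\rfloor.$$

A quantity is *negligible* if it is $O(R^{-k})$ for every $k$. By (A1), $k_t$ is negligible when $\|S_{t-1}\|\le CR$ and $|Y_{t-\ell}|\ge H-1$.

Call a state $x$ *good* if

$$\|x^\circ\|\le\|x\|^{2/3}\quad\text{and}\quad|\operatorname{Re}\{w(x)e^{ij\omega}\}|\ge\|x\|^{3/4}\ \text{ for }-\ell<j\le\|x\|^\delta .$$

A good state is close to a pure oscillation that is not about to land near zero.

By (A4), $|\sin j\omega|\ge cj^{-\nu}$ for all $j\ge1$. Also $|\sin(\vartheta-\vartheta')|\le|\cos\vartheta|+|\cos\vartheta'|$. Hence, for large $r=|w|$,

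$$\text{the integers } j \text{ with } |\operatorname{Re}(we^{ij\omega})|\le r^{4/5}\text{ are more than }r^{1/10}\text{ apart.} \tag{5}$$

**Lemma 2** *Let $R$ be large. Suppose that $\|y_0\|\le BR$, $|w(y_0)|\ge R^{0.98}$ and $\|y_j-A^jy_0\|\le R^{0.6}$ for $0\le j\le5n$. Then $y_n$ or $y_{5n}$ is good.*

*Proof.* Put $r=|w(y_0)|$. For $j\in\{n,5n\}$ we have $\|y_j^\circ\|\le2R^{0.6}$, $\|y_j\|\sim r$ and $\|y_j\|^\delta\le2n$. By (5), one of the windows $(n-\ell,3n]$ and $(5n-\ell,7n]$ contains no $k$ with $|\operatorname{Re}\{w(y_0)e^{ik\omega}\}|\le r^{4/5}$. The corresponding state is good, since $r^{4/5}-R^{0.6}\ge\|y_j\|^{3/4}$. $\square$

### 3.3 One stage of the nonlinear process

Start from $x$ with $R=\|x\|$ large. We define a stopping time $\sigma$, by one rule if $x$ is good and by another if it is not, and we call $[0,\sigma]$ a *stage*. Both rules ensure that

$$1\le\sigma\le2R^{1-\gamma},\qquad\|S_t\|\le BR\quad\text{for }t<\sigma. \tag{6}$$

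Put $R'=\|S_\sigma\|$. Let $\mathcal E$ be the event that $|\varepsilon_t|\le H$ and $|w(\tilde S_t)-e^{it\omega}w(x)|\le H\sqrt R$ for all $t\le R$. Chernoff's bound shows that $P(\mathcal E^c)$ is negligible. By (6), $R'\le CR+C\max_{t\le R}|\varepsilon_t|$. So for every event $F$ and every $s\ge0$,

$$\mathbb E[(R'/R)^s;F]\le CP(F)+\text{a negligible term}. \tag{7}$$

**Lemma 3** *For good $x$, there are a stopping time $\sigma$ satisfying (6) and an event $\mathcal A\in\mathcal F_\sigma$ with $P(\mathcal A^c)=O(R^{-3\gamma/2})$ such that the following hold.*

*(a) On $\mathcal A$, the state $S_\sigma$ is good and $R^{0.98}\le\|S_t\|\le BR$ for $t\le\sigma$.*

*(b) For each fixed $s\ge-\gamma/4$,*

$$\mathbb E[(R'/R)^s;\mathcal A]=1+\pi^{-1}\Psi(s)R^{-\gamma}+O(R^{-3\gamma/2}),$$

$$\mathbb E[\log(R'/R);\mathcal A]=\pi^{-1}\Lambda R^{-\gamma}+O(R^{-3\gamma/2}).$$

*(c) The variable $\Delta=R^{-1}\max_{t\le\sigma}\|S_t-A^tx^*\|$ satisfies $\mathbb E[\Delta;\mathcal A]\le CR^{-\gamma}$. Also $P(\sigma<R^{1-\gamma})=o(1)$.*

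*Proof.* Let $\tau=\min\{t\ge1:|Z_t|\le H\}$ and $t^*=\min(\tau,T)+\ell$. Stop at $t^*+n$ if that state is good, and otherwise at $t^*+5n$. Stop earlier if the norm exceeds $BR$. This defines $\sigma$. Let $\mathcal A$ be the event described in (a).

*The law of the landing point.* On $\mathcal E$,

$$\tilde S_t=A^tx^*+O(R^{2/3})\quad(0\le t\le R),\qquad|w(x)|=R+O(R^{2/3}). \tag{8}$$

As $x$ is good, it follows that $\tau>n$ and that $|Y_t|>H$ for $-\ell<t\le0$. By (5), on $\mathcal E$ any two times $t<t'\le T$ with $|Z_t|,|Z_{t'}|\le H$ are more than $n$ apart.

Note that $n^{-\delta_0}=O(R^{-2\gamma})$. Apply Lemma 1 first from $\tilde S_t$, on the event $R/2\le|w(\tilde S_t)|\le\|\tilde S_t\|\le2R$, and then from $x$. This bounds the expected number of such pairs on $\mathcal E$ by $(CHR^{-\gamma})^2$.

Let $\phi$ be bounded. On $\mathcal E$, the variable $\phi(Z_\tau)1\{\tau\le T\}$ differs from $\sum_{n<t\le T}\phi(Z_t)1\{|Z_t|\le H\}$ by at most $\sup|\phi|$ times the number of pairs. Lemma 1 therefore gives

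$$\mathbb E[\phi(Z_\tau);\tau\le T]=\frac{R^{-\gamma}}\pi\int_{-H}^H\phi+O(H^2R^{-2\gamma})\sup|\phi|. \tag{9}$$

It also gives $P(T<\tau\le T+6n)=O(HR^{-2\gamma})$.

*Exceptional landing points.* Let $\mathcal B$ be the set of $u$ for which $M(u)<R^{-\delta}$, or

$$|\sin j\omega+\psi_{j-\ell}h(u)|<R^{-1/4}\quad\text{for some }1\le j\le6n.$$

Dividing by $\sin j\omega$ and using (A2),

$$\operatorname{Leb}(\mathcal B)\le R^{-\delta c_0}+6n(Cn^2R^{-1/4})^{c_0}=O(R^{-\gamma}).$$

Let $\mathcal A_0$ be the part of $\mathcal E$ on which either $\tau>T+6n$, or $\tau\le T$ and $Z_\tau\notin\mathcal B$. By (9), $P(\mathcal A_0^c)=O(H^2R^{-2\gamma})$. Define $J=M(Z_\tau)$ if $\tau\le T$ and $Z_\tau\notin\mathcal B$, and $J=1$ otherwise.

*The path on $\mathcal A_0$.* By induction, all kicks before time $\min(\tau+\ell,R)$ are negligible, and so is $S_t-\tilde S_t$ before that time.

Suppose that $\tau\le T$, and put $u=Z_\tau$. By (8), $w(x)e^{i\tau\omega}=\mp iR+O(R^{2/3})$. Hence $Z_{\tau+j}=\pm R\sin j\omega+O(R^{2/3})$ for $-d\le j\le6n$. Since $\boldsymbol g$ is Lipschitz,

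$$k_{\tau+\ell}=\pm Rh(u)+O(R^{2/3}).$$

A second induction gives, for $1\le j\le6n$,

$$Y_{\tau+j}=\pm R\{\sin j\omega+\psi_{j-\ell}h(u)\}+O(R^{2/3}).$$

Indeed, $u\notin\mathcal B$ makes each of these values exceed $R^{3/4}/2$ in modulus, so the kicks that they trigger are negligible. Furthermore,

$$|w(S_{t^*})|=R\,|-ie^{i\ell\omega}+\zeta h(u)|+O(R^{2/3})=RM(u)+O(R^{2/3}).$$

Thus, everywhere on $\mathcal A_0$, we have $|w(S_{t^*})|=RJ+O(R^{2/3})$ and $S_{t^*+j}=A^jS_{t^*}+O(nH)$ for $j\le5n$. Up to time $t^*+5n$, the norm stays between $R^{0.98}$ and $B_0R+o(R)$. Lemma 2 now shows that $\mathcal A_0\subset\mathcal A$. On $\mathcal A_0$ we also have

$$R'=RJ\{1+O(R^{-1/4})\},\qquad \Delta\le C|h(Z_\tau)|1\{\tau\le T\}+CR^{-1/3}.$$

*Expectations.* Apply (9) to $\phi=(M^s-1)1_{\mathcal B^c}$ and to $\phi=(\log M)1_{\mathcal B^c}$. Both are $O(R^{\gamma/100})$ in supremum norm. The omitted integrals over $\mathcal B$ are $O(R^{-\gamma/2})$ by the Cauchy–Schwarz inequality, and those over $|u|>H$ are negligible. So $\mathbb EJ^s$ and $\mathbb E\log J$ have the expansions in (b).

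The variables $J^s$ and $\log J$ are $O(R^{\gamma/100})$, as are $(R'/R)^s$ and $\log(R'/R)$ on $\mathcal A$. The event $\mathcal A_0^c$ therefore contributes $O(R^{-3\gamma/2})$, which proves (b). Part (c) follows from (9) with $\phi=|h|$ and $\phi=1$, since $\Delta\le B+1$ on $\mathcal A$. $\square$

From a state that is not good, several landings may occur in quick succession. The next lemma shows that this cascade ends quickly.

**Lemma 4** *Let $N=12n$. Let $\sigma$ be the first $t\ge1$ at which $S_t$ is good, or $\|S_t\|\notin(R/2,BR]$, or $t=N$. Then, uniformly in $x$ as $R\to\infty$,*

$$P(S_\sigma\text{ is good or }R'\le R/2)\to1.$$

*Proof.* Call $t$ a *landing* if $|Y_t|\le H$, and call a kick *large* if its modulus is at least $\sqrt R$. For $1\le t<t'\le N$, let $F_{t,t'}$ be the part of $\mathcal E$ on which $\|S_{t-1}\|\le BR$, the kick $k_{t+\ell}$ is large, and $t'$ is the first landing at or after $t+D$. We first show that these events are unlikely.

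Fix $t$ and $t'\ge t+D$. Define $\hat S_{t-1}=S_{t-1}$ and $\hat S_j=A\hat S_{j-1}+\hat k_j\boldsymbol e$, where

$$\hat k_j=\boldsymbol g(Y_{j-\ell})^\top\hat X_{j-1}\,1\{j<t+D+\ell\}$$

and $\hat X_j$ consists of the first $d$ coordinates of $\hat S_j$. On $F_{t,t'}$ we have $\|S_j-\hat S_j\|\le CNH$ for $j\le t'$. This is because the error is amplified at no more than $D+\ell$ steps, and all later kicks are negligible.

Put $Q_j=\boldsymbol e^\top A^{t'-j}\hat S_j$ and $j^*=\min(t',t+D+\ell-1)$, so that

$$Q_j-Q_{j-1}=\psi_{t'-j}\hat k_j.$$

On $F_{t,t'}$ we have $|Q_{j^*}|=|\boldsymbol e^\top\hat S_{t'}|\le R^{1/6}$, while $|Q_{t+\ell}-Q_{t+\ell-1}|\ge N^{-2}\sqrt R/2$. One of $Q_{t+\ell-1}$ and $Q_{t+\ell}$ thus exceeds $R^{1/3}$ in modulus. Hence, for one of the at most $D$ indices $j\in[t+\ell,j^*]$,

$$Q_{j-1}\ne0,\qquad|Q_j|\le\eta|Q_{j-1}|,\qquad\eta=R^{-1/(6D)}.$$

This says that $|\boldsymbol v^\top\boldsymbol g(Y_{j-\ell})-1|\le\eta$, with $\boldsymbol v=-\psi_{t'-j}\hat X_{j-1}/Q_{j-1}$. The vector $\boldsymbol v$ is $\mathcal F_{j-\ell-1}$-measurable, and $Y_{j-\ell}$ has a bounded density given $\mathcal F_{j-\ell-1}$. By (A2),

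$$P\Big(\bigcup_{t,t'}F_{t,t'}\Big)\le CN^2\eta^{c_0}\to0.$$

Now work on $\mathcal E$ outside this union. Up to time $\sigma$, only landings trigger large kicks. If $j_1$ is the time of the first large kick in $(\ell,\sigma]$, then all large kicks up to $\sigma$ lie in $[1,\ell]\cup[j_1,j_1+D)$. If there is no such $j_1$, they lie in $[1,\ell]$. Consequently

$$R'\le B_0^{D+\ell}(R+CN\sqrt R)\le BR.$$

Suppose that $\sigma=N$. Then some interval $(t_0,t_0+5n]$, with $t_0+5n<N$, contains no large kick. On it, $S_{t_0+j}=A^jS_{t_0}+O(n\sqrt R)$. Since $\|S_{t_0+n}\|>R/2$, we have $|w(S_{t_0})|\ge R/3$. Lemma 2 then gives a good state before time $N$, a contradiction. So $\sigma<N$ and $R'\le BR$, which proves the lemma. $\square$

We run the stages one after another, using Lemma 3 at good states and Lemma 4 at the others. Write $\sigma_0=0,\sigma_1,\dots$ for their endpoints and $R_k=\|S_{\sigma_k}\|$.

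**Lemma 5** *There is $c_1>0$ such that, from every good $x$ with $R$ large,*

$$P\big(\|S_t-A^tx^*\|\le R/5\text{ for all }t\le c_1R\big)\ge1/2 .$$

*Proof.* Run $K=\lfloor c'R^\gamma\rfloor$ stages. Stop early if $\mathcal A$ fails or the sum of the variables $\Delta$ exceeds $1/10$. The projection $x\mapsto x^*$ commutes with $A$ and has norm one, so the errors of successive stages add. Until we stop, induction gives $R/2\le R_k\le2R$ and a total error of at most $R/5$.

By Lemma 3, the probability of stopping early is at most $CKR^{-\gamma}$, which is below $1/4$ for small $c'$. The expected number of performed stages shorter than $(R/2)^{1-\gamma}$ is $o(K)$. So, with probability at least $1/2$, the error bound holds for at least $(K/2)(R/2)^{1-\gamma}$ steps. $\square$

### 3.4 Proofs of Theorems 1 and 2

In each step, $R_0$ is sufficiently large and $\mathcal C=\{\|x\|\le R_0\}$. The stages are stopped at the first endpoint $\hat\tau$ at which the state lies in $\mathcal C$. Drift inequalities refer to $R>R_0$.

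**Step 1: transience when $\Lambda>0$.** Choose $s\in(0,\gamma/4]$ with $\Psi(-s)<0$. By Lemma 3, at good states,

$$\mathbb E[R'^{-s};\mathcal A]+P(\mathcal A^c)\le R^{-s}.$$

Start at a good state. The sequence $R_k^{-s}$, set to one and stopped when $\mathcal A$ first fails, is a supermartingale. The probability that $\mathcal A$ ever fails or that $\hat\tau<\infty$ is therefore at most $(R_0/R)^s<1$. On the complementary event, $\|S_t\|\ge R_0^{0.98}$ for all $t$. The unit ball is thus avoided with positive probability, and the chain is transient.

**Step 2: recurrence when $\Lambda\le0$.** Let $s=\gamma/4$. Strict convexity gives $\Psi(-s)>0$. With $\bar R=\max(\|x\|,1)$, put

$$V(x)=\log\bar R-\bar R^{-s}+K\,1\{x\text{ is not good}\}.$$

At good states, Lemma 3 and (7) bound the expected increment over a stage by

$$\pi^{-1}R^{-\gamma}\{\Lambda-\Psi(-s)R^{-s}\}+O(R^{-3\gamma/2})\le0.$$

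At other states, Lemma 4 and (7) bound it by $-\log2+o(1)$, once $K$ is large.

So the stopped sequence $V(S_{\sigma_k})$ is a supermartingale bounded below, and it converges. On $\{\hat\tau=\infty\}$, the chain therefore visits some bounded set infinitely often. From a bounded set, the probability of reaching $\mathcal C$ in $m$ steps is bounded below. Hence $\mathcal C$ is reached almost surely.

**Step 3: positivity and the mixing upper bound.** For $s>0$, let $V_s(x)=\|x\|^s$ at good states and $V_s(x)=K\|x\|^s$ at the others. For $K=K(s)\ge1$ large, Lemmas 3 and 4 and (7) give

$$\frac{\mathbb E_xV_s(S_\sigma)}{V_s(x)}\le\begin{cases}1+\pi^{-1}\Psi(s)R^{-\gamma}+O(R^{-3\gamma/2}),&x\text{ good},\\ C/K+2^{-s}+o(1)\le1-c,&\text{otherwise}.\end{cases} \tag{10}$$

Let $s\ge1$ and $\Psi(s)<0$. Then

$$\{\mathbb E_xV_s(S_\sigma)\}^{1/s}\le V_s(x)^{1/s}-cR^{1-\gamma}.$$

The function $v\mapsto(v^{1/s}+t)^s$ is increasing and concave for $t\ge0$. By Jensen's inequality and (6), the stopped sequence $\{V_s(S_{\sigma_k})^{1/s}+c\sigma_k/2\}^s$ is a supermartingale. Hence

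$$\mathbb E_x\hat\tau^s\le C\|x\|^s,\qquad\sup_{x\in\mathcal C}\mathbb E_x\tau_{\mathcal C}^s<\infty. \tag{11}$$

Taking $s=1$ proves Theorem 1(iii).

For an aperiodic positive Harris chain, a uniformly bounded $s$th moment of the return time to a small set, with $s>1$, implies

$$\int\mu(dx)\,\|P_x(S_t\in\cdot)-\mu\|_{\mathrm{TV}}=O(t^{1-s})$$

(Nummelin and Tuominen, 1983; see also Meitz and Saikkonen, 2021). This gives the bound on $\beta(t)$.

**Step 4: the tail upper bound.** Let $s>1$ and $\Psi(s)\le0$, so that $\Psi(s-\gamma/4)<0$. By (10), $V_s+V_{s-\gamma/4}$ gives a nonnegative supermartingale along the stages. For $y>R_0$, let $k_y$ be the first index with $R_k\ge y$ before the stages stop. Then

$$\mathbb E_x[R_{k_y}^s;k_y<\infty]\le C\|x\|^s.$$

By (6), the norm is at most $By$ before $\min(\sigma_{k_y},\hat\tau)$. By (11) with exponent one, the expected time remaining after $\sigma_{k_y}$ is at most $CR_{k_y}\le Cy^{1-s}R_{k_y}^s$. The expected time spent above $By$ before $\hat\tau$ is therefore at most $C\|x\|^sy^{1-s}$. Applying this at $S_1$ in (3) gives

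$$\mu\{\|x\|>y\}\le Cy^{1-s}. \tag{12}$$

This includes $s=\kappa$ when $\kappa<\infty$.

**Step 5: long excursions.** Suppose that an invariant probability $\mu$ exists, and let $s>0$ satisfy $\Psi(s)\ge0$. Let $F_y$ be the event that, for some pure oscillation $x^*$ with $y\le\|x^*\|\le2By$,

$$\|S_t-A^tx^*\|\le\|x^*\|/4\quad\text{for }0\le t\le c_1y.$$

We claim that, for all large $y$,

$$P_\mu(F_y)\ge cy^{1-s}. \tag{13}$$

Put $\eta=\min(s/2,\gamma/4)$ and $U(R)=R^s-R_0^\eta R^{s-\eta}$. At a good state, with $\vartheta=(R_0/R)^\eta\in[R^{-\eta},1]$, Lemma 3 gives

$$\mathbb E[U(R');\mathcal A]-U(R)=\pi^{-1}R^{s-\gamma}\{\Psi(s)-\vartheta\Psi(s-\eta)+O(R^{-\gamma/2})\}.$$

The implied constant does not depend on $R_0$. By strict convexity,

$$\Psi(s)-\vartheta\Psi(s-\eta)\ge\vartheta\{\Psi(s)-\Psi(s-\eta)\}\ge cR^{-\eta}.$$

So the expected increment is nonnegative.

Stop when $R_k\notin(R_0,2y)$ or when $\mathcal A$ fails, setting $U=0$ in the latter case. This happens in finite time, because the chain reaches the unit ball. We obtain a bounded submartingale. Its final value is positive only at a good state with norm in $[2y,2By]$. Hence, from a good state with norm in $[2R_0,2y)$, such a state is reached before the unit ball with probability at least $cy^{-s}$. By Lemma 5, with conditional probability at least $1/2$, the next $\lfloor c_1y\rfloor$ shifts of the path then all lie in $F_y$.

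Good states of arbitrarily large norm exist by Lemma 2. By Lemma 3 and the equivalence of the transition laws, the good states with norm in $[2R_0,R_1]$ have positive $\mu$-measure for some $R_1$. By (3) for the unit ball, an excursion from that ball reaches them with positive probability. A second use of (3) proves (13).

**Step 6: conclusions.** If $\Psi(1)\ge0$ and $\mu$ existed, (13) would give $\mu\{y/2\le\|x\|\le3By\}\ge c$ for all large $y$. This is impossible for a probability. Together with Steps 1–3, this proves Theorem 1.

Now let $\Psi(1)<0$ and $\kappa<\infty$, and use (12) and (13) with $s=\kappa$. The tail bounds follow from stationarity and

$$|Y_0|\le\|S_0\|\le C\max_{0\le j<m}|Y_{-j}|.$$

Next take $y=(t+m)/c_1$. The events $\{\|S_0\|>y/2\}$ and $\{\|S_{t+m}\|>y/2\}$ are determined by $(Y_j)_{j\le0}$ and $(Y_j)_{j\ge t}$, respectively. Both contain $F_y$, so for large $t$,

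$$\alpha(t)\ge cy^{1-\kappa}-Cy^{2(1-\kappa)}\ge ct^{1-\kappa}.$$

On $F_y$, there is $w$ with $|w|\ge y$ and $|Y_j-\operatorname{Re}(we^{ij\omega})|\le|w|/4$ for $1\le j\le t$. Therefore

$$\Big|\sum_{j=1}^tY_je^{-ij\omega}\Big|\ge(t/4-C)|w|\ge ct^2.$$

Squaring and using (13) gives the last inequality of Theorem 2. If $\kappa>3$, the variance is finite by (12). Absolutely summable autocovariances would make the second moment of this sum $O(t)$, which is impossible when $\kappa<4$. $\square$

### 3.5 Proof of Proposition 1

The Markov chain facts of Section 3.1 still hold. So does the decomposition, now with $w(x)$ real and $w(Ax)=\pm w(x)$. Let

$$\mathcal D_R=\big\{x:\big||w(x)|-R\big|\le\sqrt R,\ \|x^\circ\|\le\sqrt R\big\}.$$

The sequence $(\pm1)^tw(\tilde S_t)$ is a nondegenerate centred random walk. Brownian motion started at $1$ reaches $2$ before $1/2$ with probability $1/3$. By Donsker's theorem, for suitable $c,C$ and large $R$, the following has probability above $0.3$ from every $x\in\mathcal D_R$: the modulus of the walk reaches $2R$ before $R/2$, at a time in $[cR^2,CR^2]$, and all innovations until then are at most $\log^2R$ in modulus.

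On this event, induction shows that $|Y_t|\ge R/3$ and that the kicks are negligible. The nonlinear chain therefore arrives in $\mathcal D_{2R}$. In particular, $\mathcal D_{2R}$ has positive measure under any invariant probability.

Iterating, the time needed to reach the unit ball exceeds $c4^k$ with probability at least $0.3^k$. Its mean is thus infinite from every state of $\mathcal D_{2R}$. But (3) implies that this mean is finite almost everywhere under an invariant probability. Hence none exists. $\square$

## 4 Remarks

Some restriction on the frequency is necessary. Take $d=2$, $\ell=1$, iid Gaussian errors, $g_1=0$ and $g_2(u)=\max(1-|u|,0)$. All the assumptions other than (A4) hold, and $\Psi(1)=-1$. So the model is stationary for almost every $\omega$. At $\omega=\pi/2$, however, $(-1)^kY_{2k}$ and $(-1)^kY_{2k-1}$ are independent random walks until one of them enters $[-1,1]$. If both start above $2$, they stay above $1$ for $k$ steps with probability at least $c/k$. The entrance time has infinite mean, and there is no stationary solution.

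The theorems do not cover frequencies that violate (A4), several pairs of unit roots, or the degenerate case $M\equiv1$. For finite $\kappa$, the tail is determined up to constants, while the mixing rate is determined up to a factor $t^{o(1)}$. The results concern the process itself. Consistency of a particular estimator under correlated errors is a separate question.

## Bibliography

Aspandiiarov, S., R. Iasnogorodski, and M. Menshikov (1996). Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Annals of Probability 24*, 932–960.

Cai, Z., J. Fan, and Q. Yao (2000). Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association 95*, 941–956.

Chan, K. S., J. D. Petruccelli, H. Tong, and S. W. Woolford (1985). A multiple-threshold AR(1) model. *Journal of Applied Probability 22*, 267–279.

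Chan, K. S. and H. Tong (1985). On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Advances in Applied Probability 17*, 666–678.

Chen, R. and R. S. Tsay (1993). Functional-coefficient autoregressive models. *Journal of the American Statistical Association 88*, 298–308.

Chen, X., L. P. Hansen, and M. Carrasco (2010). Nonlinearity and temporal dependence. *Journal of Econometrics 155*, 155–169.

Cline, D. B. H. and H. H. Pu (1999). Geometric ergodicity of nonlinear time series. *Statistica Sinica 9*, 1103–1118.

Cline, D. B. H. and H. H. Pu (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. *Annals of Applied Probability 14*, 1920–1949.

Duffy, J. A., S. Mavroeidis, and S. Wycherley (2026). Stationarity with occasionally binding constraints. arXiv:2307.06190.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability 1*, 126–166.

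Haggan, V. and T. Ozaki (1981). Modelling nonlinear random vibrations using an amplitude-dependent autoregressive time series model. *Biometrika 68*, 189–196.

Huang, J. Z. and H. Shen (2004). Functional coefficient regression models for non-linear time series: a polynomial spline approach. *Scandinavian Journal of Statistics 31*, 515–534.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica 131*, 207–248.

Kheifets, I. L. and P. J. Saikkonen (2020). Stationarity and ergodicity of vector STAR models. *Econometric Reviews 39*, 407–414.

Kuipers, L. and H. Niederreiter (1974). *Uniform Distribution of Sequences*. Wiley.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications 1*, 314–330.

Liebscher, E. (2005). Towards a unified approach for proving geometric ergodicity and mixing properties of nonlinear autoregressive processes. *Journal of Time Series Analysis 26*, 669–689.

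Meitz, M. and P. Saikkonen (2021). Subgeometric ergodicity and β-mixing. *Journal of Applied Probability 58*, 594–608.

Meitz, M. and P. Saikkonen (2022). Subgeometrically ergodic autoregressions. *Econometric Theory 38*, 959–985.

Meyn, S. P. and R. L. Tweedie (1993). *Markov Chains and Stochastic Stability*. Springer.

Meyn, S. P. and R. L. Tweedie (1994). State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability 4*, 149–168.

Montoril, M. H., P. A. Morettin, and C. Chiann (n.d.). Wavelet estimation of functional coefficient regression models. University of São Paulo.

Nummelin, E. and P. Tuominen (1983). The rate of convergence in Orey's theorem for Harris recurrent Markov chains with applications to renewal theory. *Stochastic Processes and their Applications 15*, 295–311.
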